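\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,mathrsfs}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\emph{#1.} }{\hfill\rule{0.5em}{0.5em}\medskip}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Existence and non-existence for the Dirac--Frenkel principle
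on tree-based tensor formats in Banach spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Falc\'o, Hackbusch and Nouy extended the Dirac--Frenkel variational principle to
tensors of fixed tree-based rank in tensor Banach spaces, by showing that it
selects a velocity at each point of the format. We study whether these velocities
can be integrated. We prove local existence for every tree, every rank and every
locally Lipschitz equation, provided that the tensor norm is uniformly convex, is
compatible with the factors and satisfies the Brezis--Lieb identity. For
$1<p<\infty$ this covers $\ell^p$ and the mixed Sobolev spaces of order $0<s<1$.
In $L^p((0,1)^d)$ with $p\neq2$, by contrast, every tensor of every format is the
initial value of a linear equation, with bounded coefficients depending smoothly on
time, for which the principle has no solution on any time interval. For Lebesgue
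spaces with infinite-dimensional factors, existence for all data holds exactly when
$p=2$ or all measures are purely atomic, and uniqueness for all data holds exactly
when $p=2$. Finally, consider matrices of fixed rank or tensors of rank one, with a
uniformly convex reasonable crossnorm and factors whose dimensions exceed the rank
by at least two. There the principle is quasi-optimal only if all factors are
Hilbert spaces.
\end{abstract}

\noindent\emph{2020 AMS Subject Classifications:} 15A69, 34G20, 46B28, 41A65.

\noindent\emph{Key words:} Tensor Banach spaces, Tree-based tensors, Dirac--Frenkel
principle, Metric projection, Well-posedness.

\section{Introduction}

Low-rank tensor formats make it possible to compute with functions of many
variables \cite{Hackbusch}. For an evolution equation, the standard way to use such
a format is the Dirac--Frenkel variational principle: the approximation is kept in
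the format, and at each time it moves with the admissible velocity that is closest
to the one prescribed by the equation \cite{Lubich,KL,LRSV}.

Let $X$ be the completion of a tensor product $V_1\otimes\dots\otimes V_d$ of Banach
spaces, let $\M\subset X$ be the set of tensors of a fixed tree-based rank, and let
$\bZ(\bv)$ be its tangent space at $\bv$. The principle replaces the equation
$\dot\bu=\bF(t,\bu)$ by the \emph{reduced equation}
\begin{equation}\label{DF}
\dot\bv(t)=\Pi_{\bv(t)}\bF(t,\bv(t)),\qquad \bv(t)\in\M,\qquad \bv(0)=\bv_0,
\end{equation}
where $\Pi_{\bv}\bff$ is the point of $\bZ(\bv)$ nearest to $\bff$. For reflexive
tensor Banach spaces this model was introduced by Falc\'o, Hackbusch and Nouy, in
\cite{FHN} for the Tucker format and in \cite{FHN2015,FHNtree} for tree-based
formats. These papers show that the velocity exists at each point. They leave open
whether there is a curve with these velocities.

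In a Hilbert space $\Pi_{\bv}$ is linear and depends smoothly on $\bv$, so the
Picard--Lindel\"of theorem applies. In that setting quasi-optimal error bounds are
known \cite{Lubich,KL,LRSV}, and so is existence for Schr\"odinger and parabolic
problems \cite{KLmctdh,BEKU}. In a Banach space, metric projections are in general
neither linear nor Lipschitz continuous \cite{HK}. Continuity alone is not enough,
because Peano's theorem fails in every infinite-dimensional Banach space
\cite{Godunov}. The counterexamples to Peano's theorem do not decide the question
either, since the field in \eqref{DF} has a very special form.

In this paper we prove that the answer depends on the norm. Our positive result
concerns uniformly convex spaces that satisfy the compatibility condition (A) of
Section~\ref{sec:prelim}. If weakly convergent sequences obey the Brezis--Lieb
identity, then \eqref{DF} has a local solution for every format and every locally
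Lipschitz $\bF$ (Theorem~\ref{thm:existence}). An unbounded Laplacian-like operator
may be added to $\bF$, and if its factors generate compact semigroups the identity
is not needed. Our negative result concerns $L^p((0,1)^d)$ with $1<p<\infty$ and
$p\neq2$. For every format and every $\bv_0\in\M$ there is a linear equation with
$C^\infty$ bounded coefficients for which \eqref{DF} has no solution at all
(Theorem~\ref{thm:nonexistence}). For Lebesgue spaces with infinite-dimensional
factors we obtain a classification (Corollary~\ref{cor:classification}): solutions
exist for all data if and only if $p=2$ or all measures are purely atomic, and they
are unique for all data if and only if $p=2$. We also show that the quasi-optimal
error bound forces $\Pi_{\bv}$ to be linear. For matrices and for rank-one tensors,
with a reasonable crossnorm and factors of sufficiently large dimension, this forces
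the factors to be Hilbert spaces (Theorem~\ref{thm:hilbert}).

The existence proof uses measures of non-compactness in the manner of Ambrosetti
\cite{Ambrosetti} and Heinz \cite{Heinz}. The new step is to show that the field in
\eqref{DF} increases such a measure by a bounded factor, although it need not be
Lipschitz. The non-existence proof uses the metric projection as a pointwise
amplifier, and builds from it a version of Tsirelson's stochastic equation without
strong solution \cite{Tsirelson}, in the discrete form studied by Yor \cite{Yor}.

\medskip

Section~\ref{sec:prelim} fixes the assumptions and introduces local coordinates.
Section~\ref{sec:existence} contains the existence theorem.
Section~\ref{sec:lebesgue} treats Lebesgue spaces. In Section~\ref{sec:quasi} we
discuss quasi-optimality, and we close with a linear variant of the principle that
is locally well posed and quasi-optimal under condition (A) alone.

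\section{Preliminary results}\label{sec:prelim}

All spaces are real, $D=\{1,\dots,d\}$ with $d\ge2$, and $C$ denotes a constant that
may change from line to line. Let $V_1,\dots,V_d$ be Banach spaces, and let $X$ be
the completion of their algebraic tensor product under a norm $\|\cdot\|$. We write
$\|\cdot\|_\vee$ for the injective norm. Throughout the paper we assume:
\begin{itemize}
\item[(A)] The tensor product map $V_1\times\dots\times V_d\to X$ is continuous,
$\|\cdot\|_\vee\le C\|\cdot\|$, and the functionals
$\varphi_1\otimes\dots\otimes\varphi_d$ with $\varphi_j\in V_j^*$ separate the
points of $X$.
\end{itemize}
The first two conditions are those of \cite{FHN}. All three hold when each $V_j$ is
a closed subspace of $L^p(\mu_j)$ and the norm is that of
$L^p(\mu_1\otimes\dots\otimes\mu_d)$.

For an algebraic tensor $\bv$ and $\alpha\subset D$, let $U_\alpha^{\min}(\bv)$ be
the minimal subspace, that is, the column space of the unfolding of $\bv$ with
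respect to $\alpha$ \cite{FH}. Fix a dimension partition tree $T_D$ and positive
integers $\mathfrak r=(r_\alpha)_{\alpha\in T_D}$ such that
$$
\M:=\mathcal{FT}_{\mathfrak r}
=\{\bv:\dim U_\alpha^{\min}(\bv)=r_\alpha\text{ for all }\alpha\in T_D\}
$$
is not empty. We call $\M$ a \emph{format}.

Let $\mathcal C$ be the set of tensors with the same ranks in
$\R^{r_1}\otimes\dots\otimes\R^{r_d}$. It is invariant under
$\prod_j GL(r_j)$, and it is a smooth embedded submanifold; compare
\cite{UV,FHN2015}. Indeed, the nested families of subspaces of dimensions
$r_\alpha$, $\alpha\ne D$, form an iterated Grassmann bundle. The tensors
represented in these subspaces form a vector bundle over it, and those of exact rank
form an open subset. The projection of this subset onto $\mathcal C$ is an
embedding, because the dominant singular subspaces of the unfoldings give a smooth
local left inverse.

The elements of $\M$ are the tensors $\bv=(U_1\otimes\dots\otimes U_d)\bc$ with
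$\bc\in\mathcal C$ and injective $U_j\in\mathcal L(\R^{r_j},V_j)$. The tangent space
$\bZ(\bv)$ consists of the tensors
\begin{equation}\label{tangent}
\sum_{j=1}^d(U_1\otimes\dots\otimes H_j\otimes\dots\otimes U_d)\bc
+(U_1\otimes\dots\otimes U_d)\dot\bc,
\end{equation}
where $H_j\in\mathcal L(\R^{r_j},V_j)$ and $\dot\bc\in T_{\bc}\mathcal C$.

Fix $\bv_0=(U_1^0\otimes\dots\otimes U_d^0)\bc_0\in\M$. Choose
$\Lambda_j\in\mathcal L(V_j,\R^{r_j})$ with $\Lambda_jU_j^0=I$, and a local
parametrisation $\xi\mapsto\bc(\xi)$, $\xi\in\R^N$, of $\mathcal C$ with
$\bc(0)=\bc_0$. Put
\begin{gather*}
W=\prod_{j}\mathcal L(\R^{r_j},V_j)\times\R^N,\qquad
H=\{(H_1,\dots,H_d,\eta)\in W:\Lambda_jH_j=0\text{ for all }j\},\\
\Psi(U_1,\dots,U_d,\xi)=(U_1\otimes\dots\otimes U_d)\bc(\xi),\qquad
E(z)=\Psi'(z)|_H,
\end{gather*}
and $z_0=(U_1^0,\dots,U_d^0,0)$. These are essentially the Tucker coordinates of
\cite{FHN}. The next lemma contains all the geometry that we use.

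\begin{lemma}\label{lem:chart}
There is a closed ball $B_0\subset W$ centred at $z_0$ such that the following hold.
\begin{enumerate}
\item[(a)] $\Psi$ and $E$ are Lipschitz on $B_0$. For $z\in B_0$ we have
$\Psi(z)\in\M$, $E(z)H=\bZ(\Psi(z))$, and $\|h\|\le C\|E(z)h\|$ for all $h\in H$.
\item[(b)] $E(z_0)$ has a left inverse $J\in\mathcal L(X,H)$.
\item[(c)] There is a smooth map $\zeta$ from a neighbourhood of $\bv_0$ in $X$ to
$z_0+H$ such that $\zeta(\bv_0)=z_0$, and $\Psi(\zeta(\bv))=\bv$ for all $\bv\in\M$
in this neighbourhood.
\end{enumerate}
\end{lemma}

\begin{proof}
By (A), $\Psi$ is smooth. Let $K\bv=(\bigotimes_i\Lambda_i)\bv$. Let $K_j\bv$ be
obtained by applying all $\Lambda_i$ with $i\ne j$, and regard it as a matrix with
columns in $V_j$. The maps $K$ and $K_j$ are bounded on $X$, since the norm
dominates the injective norm. We write $\bc_{(j)}$ for the $j$th unfolding and $^+$
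for the pseudoinverse. The map with components
$$
H_j=(I-U_j^0\Lambda_j)(K_j\bv)(\bc_0)_{(j)}^+,\qquad \eta=\bc'(0)^+K\bv
$$
is a left inverse of $E(z_0)$, because $(\bc_0)_{(j)}$ has full row rank. This
proves (b), and the lower bound in (a) follows by perturbation.

For $z$ near $z_0$ the matrices $\Lambda_jU_j$ are invertible. Hence $\Psi(z)\in\M$,
and each $H_j$ in \eqref{tangent} can be written as $H_j'+U_jG_j$ with
$\Lambda_jH_j'=0$. The action of the matrix $G_j$ on $\bc$ is tangent to
$\mathcal C$ and can be absorbed in $\dot\bc$. This proves (a).

For (c), put $U_j=(K_j\bv)(K\bv)^+_{(j)}$, and obtain $\xi$ from $K\bv$ by a smooth
local left inverse of $\bc(\cdot)$. Then $\Lambda_jU_j=I$. If
$\bv=(\bigotimes_j\tilde U_j)\tilde\bc\in\M$ is near $\bv_0$, then $K\bv$ has full
multilinear rank, so each $\Lambda_j\tilde U_j$ is invertible. After a change of
bases it is the identity, and then $\tilde\bc=K\bv$ and $\tilde U_j=U_j$.
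\end{proof}

By (a) and (c), $\bZ(\bv)$ is closed, and it is exactly the set of velocities at
$\bv$ of differentiable curves of $X$ that lie in $\M$. If $X$ is uniformly convex,
the metric projection $\Pi_{\bv}:X\to\bZ(\bv)$ is therefore well defined. It is
homogeneous and satisfies
$$
\|\Pi_{\bv}\bff\|\le2\|\bff\|,\qquad
\Pi_{\bv}(\bw+\bff)=\bw+\Pi_{\bv}\bff\quad\text{for }\bw\in\bZ(\bv).
$$

\begin{definition}
A map $\bF:[0,1]\times X\to X$ is \emph{locally Lipschitz} if it is continuous and,
near each point of $X$, Lipschitz in the second variable uniformly in $t$. A
\emph{solution} of \eqref{DF} is an absolutely continuous curve $\bv:[0,T]\to X$
with $0<T\le1$ that takes values in $\M$, starts at $\bv_0$ and satisfies the
equation almost everywhere.
\end{definition}

For $z\in B_0$ and $\bff\in X$, define $h(z,\bff)\in H$ by
$E(z)h(z,\bff)=\Pi_{\Psi(z)}\bff$.

\begin{lemma}\label{lem:cont}
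Assume that $X$ is uniformly convex. Then $h$ is continuous and
$\|h(z,\bff)\|\le C\|\bff\|$. If $X$ is a Hilbert space and $\bF$ is locally
Lipschitz, then \eqref{DF} has a unique local solution.
\end{lemma}

\begin{proof}
The bound follows from Lemma~\ref{lem:chart}(a). If $(z_n,\bff_n)\to(z,\bff)$, then
$E(z)h(z_n,\bff_n)$ is a minimising sequence for the distance from $\bff$ to
$E(z)H$. By uniform convexity it converges to the minimiser, which gives the
continuity. In the Hilbert case, give $H$ the inner product induced by $E(z_0)$.
Then $h(z,\bff)=(E(z)^*E(z))^{-1}E(z)^*\bff$ is locally Lipschitz, and the
Picard--Lindel\"of theorem applies to $z=\zeta(\bv)$.
\end{proof}

\section{The existence of solutions}\label{sec:existence}

\begin{definition}
The space $X$ has the \emph{Brezis--Lieb property} if there is $p\in(1,\infty)$ such
that
$$
\|x_n\|^p-\|x_n-x\|^p\longrightarrow\|x\|^p\qquad\text{whenever }x_n\rightharpoonup x.
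$$
\end{definition}

This is property $(m_p)$ of Kalton and Werner \cite{KW}. It holds in Hilbert spaces
and in finite dimensions. By the lemma of Brezis and Lieb \cite{BL}, it also holds
in every closed subspace of $L^p$ in which each weakly convergent sequence has a
subsequence that converges almost everywhere.

\begin{example}
Let $1<p<\infty$. The following spaces are uniformly convex, satisfy (A) and have
the Brezis--Lieb property.
\begin{enumerate}
\item[(i)] $L^p(\mu_1\otimes\dots\otimes\mu_d)$ with purely atomic $\sigma$-finite
measures, that is, $\ell^p$ with product weights.
\item[(ii)] The mixed Sobolev--Slobodeckij space of order $0<s<1$ on $(0,1)^d$. Here
$V_j=W^{s,p}(0,1)$ is embedded in $L^p(\Sigma)$, $\Sigma=(0,1)\sqcup(0,1)^2$, by
$$
f\mapsto\big(f(x),\ (f(x)-f(x'))|x-x'|^{-s-1/p}\big),
$$
and $X$ carries the norm of $L^p(\Sigma^d)$. The embedding of $X$ in $L^p((0,1)^d)$
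is compact. So a weakly convergent sequence has a subsequence that converges almost
everywhere, together with all its mixed differences.
\end{enumerate}
\end{example}

For a bounded set $B$, let $\kappa(B)$ be its Kuratowski measure of non-compactness:
the infimum of the $\delta>0$ such that finitely many sets of diameter at most
$\delta$ cover $B$. Given a locally Lipschitz $\bF$, we shrink $B_0$ so that $\bF$
is bounded, and Lipschitz in the second variable, on $[0,1]\times\Psi(B_0)$. In
coordinates, the field of \eqref{DF} is
$$
a(t,z):=h\big(z,\bF(t,\Psi(z))\big).
$$

\begin{proposition}\label{prop:mnc}
Assume that $X$ is uniformly convex and has the Brezis--Lieb property, and that
$\bF$ is locally Lipschitz. Then $\kappa(a(t,B))\le C\kappa(B)$ for all $t\in[0,1]$
and $B\subset B_0$.
\end{proposition}

\begin{proof}
By (A), each $V_j$ is isomorphic to a closed subspace of $X$, so $W$ is reflexive.
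We first observe that
\begin{equation}\label{weak}
z_n\in B_0,\quad h_n\rightharpoonup0\text{ in }H
\qquad\Longrightarrow\qquad E(z_n)h_n\rightharpoonup0\text{ in }X.
\end{equation}
As in the study of weak closedness in \cite{FH}, we test with product functionals.
By \eqref{tangent}, each of them tends to zero along $E(z_n)h_n$. The sequence is
bounded, and by (A) its only weak cluster point is zero.

Let $\delta>\kappa(B)$ and $0<2\rho<\kappa(a(t,B))$. There are $z_n\in B$ such that
the vectors $a_n=a(t,z_n)$ have mutual distances at least $\rho$. Passing to a
subsequence, we may assume that the $z_n$ have mutual distances at most $\delta$
and that $a_n\rightharpoonup\bar a\in H$. Then $\limsup\|a_n-\bar a\|\ge\rho/2$.

We compare the optimal residuals with those of the fixed competitor $\bar a$:
$$
R_n=\bF(t,\Psi(z_n))-E(z_n)a_n,\qquad R_n'=\bF(t,\Psi(z_n))-E(z_n)\bar a .
$$
The $R_n'$ have mutual distances at most $C\delta$. Along a further subsequence
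$R_n'\rightharpoonup R$, and then $\|R_n'-R\|\le C\delta$. By \eqref{weak}, $R_n$
has the same weak limit $R$. Since $\|R_n\|\le\|R_n'\|$, the Brezis--Lieb identity
for the two sequences gives
$$
\limsup\|R_n-R\|\le\limsup\|R_n'-R\|\le C\delta .
$$
Hence $\limsup\|E(z_n)(a_n-\bar a)\|\le2C\delta$, and Lemma~\ref{lem:chart}(a)
yields $\rho\le C\delta$. This proves the proposition.
\end{proof}

The next lemma is of a known type; see \cite{Ambrosetti} and
\cite[Section~6.2]{Pazy}. We include the proof because we need its compactness
statement. It uses the inequality of Heinz \cite{Heinz}: for a uniformly bounded
sequence of Bochner integrable functions $f_n$ on a bounded interval, the function
$s\mapsto\kappa(\{f_n(s)\}_n)$ is integrable and
$$
\kappa\Big(\Big\{\int f_n\Big\}_n\Big)\le2\int\kappa(\{f_n(s)\}_n)\,ds .
$$

\begin{lemma}\label{lem:compact}
Let $\mathsf S$ be a $C_0$-semigroup on $W$, and let $a:[0,1]\times B_0\to W$ be
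continuous and bounded. Assume that $\kappa(a(t,B))\le C\kappa(B)$ for all $t$ and
$B\subset B_0$, or that $\mathsf S(t)$ is compact for $t>0$. If continuous curves
$z_n:[0,T]\to B_0$ satisfy
\begin{equation}\label{mildz}
z(t)=\mathsf S(t)z_0+\int_0^t\mathsf S(t-s)\,a(s,z(s))\,ds
\end{equation}
up to errors that tend uniformly to zero, then a subsequence converges uniformly to
a solution of \eqref{mildz}. A solution exists for some $T>0$ that depends only on
$\mathsf S$, $B_0$ and a bound for $a$.
\end{lemma}

\begin{proof}
Let $\omega(t)=\sup_{s\le t}\kappa(\{z_n(s)\}_n)$. Under either hypothesis, the
inequality of Heinz gives $\omega(t)\le C\int_0^t\omega$, so $\omega=0$. Thus
$\{z_n(s)\}_n$ and $\{a(s,z_n(s))\}_n$ are relatively compact for each $s$. It
follows that for $s<t$
$$
\sup_n\|(\mathsf S(t'-s)-\mathsf S(t-s))\,a(s,z_n(s))\|\to0\qquad\text{as }t'\to t.
$$
By dominated convergence, the right-hand sides of \eqref{mildz} evaluated on the
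$z_n$ are equicontinuous. The Arzel\`a--Ascoli theorem gives a uniformly convergent
subsequence, and its limit solves \eqref{mildz}.

To obtain such curves $z_n$, replace the upper limit of the integral by
$\max(t-1/n,0)$. The equation then defines $z_n$ step by step, and $z_n$ stays in
$B_0$ for a time that depends only on the stated quantities.
\end{proof}

We allow an unbounded term in the equation. Let $L_j$ generate a $C_0$-semigroup
$S_j$ on $V_j$, and let $L=\sum_jL_j\otimes\mathbf{id}_{[j]}$ be the corresponding
Laplacian-like operator. When the columns of each $U_j$ lie in the domain of $L_j$,
we have $L\bv\in\bZ(\bv)$. The principle applied to $\dot\bu=L\bu+\bF(t,\bu)$ thus
gives $\dot\bv=L\bv+\Pi_{\bv}\bF(t,\bv)$, which we read in the mild sense.

\begin{theorem}\label{thm:existence}
Assume that $X$ is uniformly convex and satisfies (A), that $\bF$ is locally
Lipschitz, and that $S_1(t)\otimes\dots\otimes S_d(t)$ extends to a $C_0$-semigroup
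$S(t)$ on $X$. Assume further that
\begin{enumerate}
\item[(i)] $X$ has the Brezis--Lieb property, or
\item[(ii)] $S_j(t)$ is compact for all $j$ and all $t>0$.
\end{enumerate}
Then for every format $\M$ and every $\bv_0\in\M$ there are $T>0$ and a continuous
curve $\bv:[0,T]\to\M$ with
\begin{equation}\label{mildv}
\bv(t)=S(t)\bv_0+\int_0^tS(t-s)\,\Pi_{\bv(s)}\bF(s,\bv(s))\,ds .
\end{equation}
In particular, under (i) the reduced equation \eqref{DF} has a $C^1$ solution.
\end{theorem}

\begin{proof}
Let $\mathsf S(t)(U_1,\dots,U_d,\xi)=(S_1(t)U_1,\dots,S_d(t)U_d,\xi)$. In case (ii)
this semigroup is compact. By Lemma~\ref{lem:cont}, Proposition~\ref{prop:mnc} and
Lemma~\ref{lem:compact}, equation \eqref{mildz} has a solution $z$ in both cases.
Put $\bv=\Psi(z)$.

We have $\Psi\circ\mathsf S(t)=S(t)\circ\Psi$, and hence
$\Psi'(\mathsf S(t)z)\mathsf S(t)=S(t)\Psi'(z)$. By \eqref{mildz}, the curve
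$s\mapsto\mathsf S(t-s)z(s)$ is $C^1$ with derivative $\mathsf S(t-s)a(s,z(s))$.
Therefore
$$
\frac{d}{ds}\Psi(\mathsf S(t-s)z(s))=S(t-s)E(z(s))a(s,z(s))
=S(t-s)\Pi_{\bv(s)}\bF(s,\bv(s)).
$$
Integration over $[0,t]$ gives \eqref{mildv}. The last statement is the case
$L_j=0$.
\end{proof}

Case (ii) applies, for instance, to semilinear heat equations in $L^p((0,1)^d)$ with
Dirichlet conditions and a globally Lipschitz reaction term. The next section shows
that without the diffusion the theorem is false in this space when $p\neq2$.

\section{The reduced equation in Lebesgue spaces}\label{sec:lebesgue}

In this section $1<p<\infty$, the measures $\mu_j$ are $\sigma$-finite, the spaces
$V_j=L^p(\Omega_j,\mu_j)$ are infinite-dimensional, and
$X=L^p(\mu_1\otimes\dots\otimes\mu_d)$. Until Corollary~\ref{cor:classification} we
assume $p\ne2$. We write
$$
q=\frac p{p-1},\qquad \gamma=\frac1{\max(p,q)},\qquad \phi(t)=|t|^{p-2}t .
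$$
A vector $\bw\in\bZ(\bv)$ equals $\Pi_{\bv}\bff$ if and only if
$\phi(\bff-\bw)\in L^q$ annihilates $\bZ(\bv)$.

\subsection{The metric projection as an amplifier}

We start with an estimate that allows us to freeze the tangent space.

\begin{lemma}\label{lem:holder}
For $\bv\in\M$ near $\bv_0$ and all $\bff\in X$,
$$
\|\Pi_{\bv}\bff-\Pi_{\bv_0}\bff\|\le C\|\bff\|\,\|\bv-\bv_0\|^\gamma .
$$
\end{lemma}

\begin{proof}
We may assume $\|\bff\|=1$. Put $\delta=\|\bv-\bv_0\|$ and $z=\zeta(\bv)$, so that
$\|E(z)-E(z_0)\|\le C\delta$. Let $R=\bff-\Pi_{\bv_0}\bff$ and
$R'=\bff-E(z_0)h(z,\bff)$. Optimality at $\bv$ gives $\|R'\|\le\|R\|+C\delta$.
Optimality at $\bv_0$ gives $\|R\|\le1$ and $\|(R+R')/2\|\ge\|R\|$. By Clarkson's
inequalities \cite{Clarkson},
$$
\Big\|\frac{R+R'}2\Big\|^{1/\gamma}+\Big\|\frac{R-R'}2\Big\|^{1/\gamma}
\le\max(\|R\|,\|R'\|)^{1/\gamma}.
$$
Hence $\|R-R'\|\le C\delta^\gamma$. Finally
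$\|R'-(\bff-\Pi_{\bv}\bff)\|\le C\delta$.
\end{proof}

Let $\Omega'=\Omega_2\times\dots\times\Omega_d$, $U=U_1^{\min}(\bv_0)\subset V_1$
and $Y=U^{\min}_{D\setminus\{1\}}(\bv_0)\subset L^p(\Omega')$. Then
$\bv_0\in U\otimes Y$, and \eqref{tangent} gives
\begin{equation}\label{sandwich}
V_1\otimes Y\ \subset\ \bZ(\bv_0)\ \subset\ V_1\otimes Y+U\otimes L^p(\Omega').
\end{equation}

\begin{definition}
The tensor $\bv_0$ is \emph{divisible} if there is a unit vector $g\in Y$ with the
following property. For each $\theta\in(0,1)$, $\Omega'$ has a measurable partition
$O_1,\dots,O_4$ such that
$$
\int_{O_i}\phi(g)g'=\pi_i\int_{\Omega'}\phi(g)g'\quad\text{for all }g'\in Y,
\qquad
(\pi_i)_i=\Big(\frac\theta2,\frac\theta2,\frac{1-\theta}2,\frac{1-\theta}2\Big).
$$
\end{definition}

\begin{lemma}\label{lem:divisible}
If $\mu_2$ is non-atomic, every $\bv_0\in\M$ is divisible. In general, $\M$ contains
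a divisible tensor with any prescribed $r_1$-dimensional space $U$.
\end{lemma}

\begin{proof}
Lyapunov's theorem states that a non-atomic measure with values in a
finite-dimensional space has convex range \cite[Theorem~5.5]{Rudin}. Applying it
repeatedly to the $Y^*$-valued measure $O\mapsto(g'\mapsto\int_O\phi(g)g')$ gives
the first claim.

For the second, choose unit vectors $e_{i,n,\pm}\in V_2$ with disjoint supports, for
$1\le i\le r_2$ and $n\ge1$. Let the $i$th column of $U_2^0$ be
$\sum_{n,\pm}2^{-(n+1)/p}e_{i,n,\pm}$. For all $g,g'\in Y$, the part of $\Omega'$
lying over $\bigcup_i\operatorname{supp}e_{i,n,\pm}$ carries the fraction $2^{-n-1}$
of $\int\phi(g)g'$. Group these parts according to the sign and to the $n$th binary
digit of $\theta$.
\end{proof}

In the next lemma, a change of size $\theta^{1/p}\lambda$ in a function moves its
best approximation from $Y$ by at least $\lambda/2$.

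\begin{lemma}\label{lem:amplifier}
Let $\bv_0$ be divisible and let $0<\theta<1$. There are simple functions $\beta$
and $\chi$ on $\Omega'$, with $|\beta|\le1$ and $\|\chi g\|_p=\theta^{1/p}$, and an
odd, non-decreasing, $1$-Lipschitz function $m:\R\to\R$, such that
\begin{gather}
\int_{\Omega'}\phi\big((\beta+\lambda\chi-m(\lambda))\,g\big)\,g'=0
\qquad\text{for all }\lambda\in\R,\ g'\in Y,\label{fibre}\\
m(\lambda)\ge\lambda/2\qquad\text{for }0\le\lambda\le\theta^{1/|p-2|}.\label{gain}
\end{gather}
\end{lemma}

\begin{proof}
On $O_1,\dots,O_4$, let $\chi$ take the values $1,1,0,0$. Let $\beta$ take the
values $1,-1,0,0$ if $p>2$, and the values $0,0,1,-1$ if $p<2$. The choice $g'=g$ in
the definition of divisibility gives $\|\chi g\|_p^p=\theta$. Define $m(\lambda)$ as
the unique zero of the strictly decreasing function
$$
N(c)=\sum_{i=1}^4\pi_i\,\phi\big(\beta|_{O_i}+\lambda\chi|_{O_i}-c\big).
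$$
Divisibility gives \eqref{fibre}. The function $m$ is odd by symmetry. It is
non-decreasing and $1$-Lipschitz because $0\le\chi\le1$.

Let $\lambda$ be as in \eqref{gain}, and put $c=\lambda/2$ and
$\Delta=\frac12((1+c)^{p-1}-(1-c)^{p-1})$. If $p>2$, then $\Delta\ge c$ and
$$
N(c)=\theta\Delta-(1-\theta)c^{p-1}\ge\theta c-c^{p-1}\ge0 .
$$
If $p<2$, then $\Delta\le c$ and
$$
N(c)=\theta c^{p-1}-(1-\theta)\Delta\ge\theta c^{p-1}-c\ge0 .
$$
In both cases $m(\lambda)\ge c$.
\end{proof}

We shall run a sequence of these amplifiers on time intervals that accumulate at
$t=0$. Fix a divisible $\bv_0$ and put
$$
b=4^{1/\gamma},\quad \Gamma=12b,\quad M_k=b^{-k},\quad
\eps_k=\frac{2^{-k}M_k}{\Gamma},\quad \theta_k=2^{-k|p-2|}.
$$
For $k\ge1$, let $\beta_k,\chi_k,m_k$ be given by Lemma~\ref{lem:amplifier} with
$\theta=\theta_k$, and let $\Phi_k(y)=M_k\,m_k(\Gamma y/M_k)$. The function $\Phi_k$
is odd, non-decreasing and $\Gamma$-Lipschitz. Since $\eps_{k-1}=2b\eps_k$,
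inequality \eqref{gain} with $\lambda=2^{-k}$ gives
\begin{equation}\label{Phi}
\Phi_k(y)\ge\Gamma\eps_k/2=3\eps_{k-1}\qquad\text{for }y\ge\eps_k .
\end{equation}
Let $I_k=[\frac1{k+1},\frac1k]$. By rescaling one bump function, choose smooth
$\psi_k\ge0$ supported in the interior of $I_k$, with $\int\psi_k=1$ and
$\|\psi_k^{(l)}\|_\infty\le C_lk^{2l+2}$ for $l\ge0$.

\begin{lemma}\label{lem:frozen}
Let $\bF_k:X\to X$ be affine maps with
\begin{equation}\label{sizes}
\|\bF_k(\bv_0)\|\le2M_k,\qquad \operatorname{Lip}(\bF_k)\le\Gamma\theta_k^{1/p},
\end{equation}
and let $\bF(t,\bv)=\sum_k\psi_k(t)\bF_k(\bv)$. Then
\begin{equation}\label{linear}
\bF(t,\bv)=A(t)\bv+\bff(t),\qquad
A\in C^\infty([0,1];\mathcal L(X,X)),\quad \bff\in C^\infty([0,1];X).
\end{equation}
There are $k_0$ and $C$, independent of the $\bF_k$, such that every solution of
\eqref{DF} on $[0,T]$ satisfies
\begin{equation}\label{frozen}
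\|\dot\bv(t)-\psi_k(t)\,\Pi_{\bv_0}\bF_k(\bv(t))\|\le C\,2^{-k}\eps_k\,\psi_k(t)
\end{equation}
for $k\ge k_0$ and almost all $t\in I_k\cap[0,T]$.
\end{lemma}

\begin{proof}
The coefficients of $\bF_k$ decay geometrically in $k$, while each derivative of
$\psi_k$ grows polynomially. This gives \eqref{linear}. On $I_k$ a solution
satisfies
$$
\|\dot\bv\|\le2\psi_k\big(2M_k+\Gamma\theta_k^{1/p}\|\bv-\bv_0\|\big).
$$
Since $\sum_k\theta_k^{1/p}<\infty$, Gronwall's lemma gives
$\|\bv(t)-\bv_0\|\le CM_k$ for $t\le1/k$. Hence also $\|\bF_k(\bv(t))\|\le CM_k$. By
Lemma~\ref{lem:holder}, for large $k$ the left side of \eqref{frozen} is at most
$C\psi_kM_k^{1+\gamma}$. It remains to note that
$M_k^{1+\gamma}=4^{-k}M_k=\Gamma2^{-k}\eps_k$.
\end{proof}

\subsection{Linear equations without a reduced solution}

\begin{theorem}\label{thm:nonexistence}
Let $1<p<\infty$, $p\ne2$, and assume that $\mu_1$ is not purely atomic. Let $\M$ be
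any format and let $\bv_0\in\M$ be divisible. Then there is a right-hand side of the
form \eqref{linear} for which \eqref{DF} has no solution on any interval $[0,T]$. In
$L^p((0,1)^d)$ this holds for every $\bv_0\in\M$.
\end{theorem}

\begin{proof}
The last statement follows from the first and Lemma~\ref{lem:divisible}.

\emph{Step 1: independent signs.} Choose a non-atomic set $\Omega_*\subset\Omega_1$
of finite positive measure. Multiplying $\mu_1$ by a constant does not change
\eqref{DF}, so we may assume that $(\Omega_*,\mu_1)$ is a probability space.
Functions on $\Omega_*$ are extended by zero to $\Omega_1$.

By Lyapunov's theorem, each measurable subset of $\Omega_*$ splits into two parts
that have equal measure and on which every $f\in U$ has equal integrals. Repeated
splitting gives a sequence of independent uniform signs such that the conditional
expectation of each $f\in U$, given all these signs, is constant. Label the signs
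$s_k,\sigma_k,\tau_k$ for $k\ge1$. Let $\mathscr B_k$ be the $\sigma$-algebra
generated by the $\sigma_l$ and $\tau_l$ with $l\ge k$. Then
\begin{equation}\label{orth}
\int_{\Omega_*}f\,s_k\,\omega=0\qquad
\text{for all }f\in U\text{ and all $\mathscr B_1$-measurable }\omega\in L^q .
\end{equation}
Define contractions $Q_k:X\to L^p(\Omega_*,\mathscr B_k)$ by
$$
Q_k\bv=\mathbb E\Big[\,s_k\int_{\Omega'}\bv(\cdot,x')\,\phi(g(x'))\,dx'\ \Big|\
\mathscr B_k\Big].
$$
By \eqref{orth} and independence, for every $\mathscr B_k$-measurable $y\in L^p$,
\begin{equation}\label{registers}
Q_l\bv_0=0,\qquad Q_l\big((s_ky)\otimes g\big)=\delta_{kl}\,y .
\end{equation}

\emph{Step 2: the equation.} Put $y_k(\bv)=\sigma_kQ_{k+1}\bv+\eps_k\tau_k$, which
is $\mathscr B_k$-measurable, and
$$
\bF_k(\bv)(x,x')=s_k(x)\big(M_k\beta_k(x')+\Gamma\,y_k(\bv)(x)\,\chi_k(x')\big)g(x').
$$
These maps satisfy \eqref{sizes}, because $\|\chi_kg\|_p=\theta_k^{1/p}$ and
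$\Gamma\eps_k\le M_k$. Let $\bF$ be as in Lemma~\ref{lem:frozen}. We claim that
\begin{equation}\label{projection}
\Pi_{\bv_0}\bF_k(\bv)=\big(s_k\,\Phi_k(y_k(\bv))\big)\otimes g .
\end{equation}
The right side lies in $V_1\otimes Y\subset\bZ(\bv_0)$. With
$\lambda=\Gamma y_k(\bv)/M_k$, the corresponding residual is
$$
R(x,x')=M_ks_k(x)\big(\beta_k(x')+\lambda(x)\chi_k(x')-m_k(\lambda(x))\big)g(x').
$$
For fixed $x$, the function $\phi(R)$ annihilates $Y$ by \eqref{fibre}. For fixed
$x'$, it is $s_k$ times a $\mathscr B_1$-measurable function in $L^q$, so it
annihilates $U$ by \eqref{orth}. By \eqref{sandwich} it annihilates $\bZ(\bv_0)$,
which proves the claim.

\emph{Step 3: a recursion.} Suppose that $\bv$ solves \eqref{DF} on $[0,T]$. For
$k\ge\max(k_0,1/T)$ put
$$
w_k=Q_k\bv(1/k),\qquad \bar y_k=\sigma_kw_{k+1}+\eps_k\tau_k .
$$
The error in \eqref{frozen}, integrated over $[0,1/k]$, is at most $C2^{-k}\eps_k$.
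By \eqref{registers} and \eqref{projection}, the main term in \eqref{frozen} changes
$Q_l\bv$ only during the interval $I_l$. Hence
$$
\big\|Q_k\bv(\tfrac1{k+1})\big\|_p\le C2^{-k}\eps_k,\qquad
\|Q_{k+1}\bv(t)-w_{k+1}\|_p\le C2^{-k}\eps_k\quad(t\in I_k).
$$
Now apply $Q_k$ to \eqref{frozen} and integrate over $I_k$. Since $\Phi_k$ is
$\Gamma$-Lipschitz, we obtain
$$
\|w_k-\Phi_k(\bar y_k)\|_p\le C2^{-k}\eps_k .
$$
By Markov's inequality, the set $N_k=\{|w_k-\Phi_k(\bar y_k)|>\eps_{k-1}\}$ has
measure at most $C2^{-k}$. Let $\sgn0=1$. Outside $N_k$, \eqref{Phi} gives
\begin{equation}\label{logic}
|\bar y_k|\ge\eps_k\quad\Longrightarrow\quad
|w_k|\ge2\eps_{k-1}\ \text{ and }\ \sgn w_k=\sgn\bar y_k .
\end{equation}

\emph{Step 4: the functions $w_k$ are rarely small.} Let
$G_k=\{x\in\Omega_*:|w_k(x)|<2\eps_{k-1}\}$. The inequality $|\bar y_k|\ge\eps_k$
holds outside $G_{k+1}$. It also holds wherever $\tau_k=\sigma_k\sgn w_{k+1}$. The
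latter event has probability $1/2$ and is independent of $G_{k+1}$, because
$w_{k+1}$ is $\mathscr B_{k+1}$-measurable. So \eqref{logic} gives
$$
\mu_1(G_k)\le\tfrac12\mu_1(G_{k+1})+\mu_1(N_k).
$$
Iterating, we find $\mu_1(G_k)\le\sum_{l\ge0}2^{-l}\mu_1(N_{k+l})\le C2^{-k}$.
Outside $G_{k+1}$ the term $\sigma_kw_{k+1}$ determines the sign of $\bar y_k$.
Therefore
\begin{equation}\label{tsirelson}
\sgn w_k=\sigma_k\sgn w_{k+1}
\quad\text{outside a set of measure at most }C2^{-k}.
\end{equation}

\emph{Step 5: the contradiction.} Relation \eqref{tsirelson} is Tsirelson's equation
up to summable errors. Fix a large $k$, and for $n>k$ let
$\omega_n=\sigma_k\cdots\sigma_n\sgn w_{n+1}$. By \eqref{tsirelson}, we can choose
$k$ so that $\|\sgn w_k-\omega_n\|_{L^1(\Omega_*)}\le1/2$ for all $n>k$. Let
$\mathscr A_n$ be generated by the $\sigma_l$ and $\tau_l$ with $l<n$. The sign
$\sigma_n$ is independent of the $\sigma$-algebra generated by $\mathscr A_n$ and
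$\mathscr B_{n+1}$, so $\mathbb E[\omega_n\,|\,\mathscr A_n]=0$. Thus
$$
\big\|\mathbb E[\sgn w_k\,|\,\mathscr A_n]\big\|_{L^1(\Omega_*)}\le1/2
\qquad\text{for all }n>k .
$$
But $w_k$ is $\mathscr B_1$-measurable. By the martingale convergence theorem, the
left side tends to $\|\sgn w_k\|_{L^1(\Omega_*)}=1$. This proves the theorem.
\end{proof}

\begin{remark}
The full equation $\dot\bu=A(t)\bu+\bff(t)$ has a unique $C^\infty$ solution
starting at $\bv_0$, so the failure comes from the reduction. The operators $A(t)$
in the proof depend on time and are non-local. We do not know whether solutions can
also fail to exist for a constant linear operator, or for a right-hand side that is
independent of $\bv$.
\end{remark}

\subsection{Non-uniqueness and the classification of Lebesgue spaces}

\begin{theorem}\label{thm:nonuniqueness}
Let $1<p<\infty$, $p\ne2$, and let all $V_j=L^p(\mu_j)$ be infinite-dimensional. For
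every format $\M$ there are $\bv_0\in\M$ and a right-hand side of the form
\eqref{linear} such that \eqref{DF} has two solutions that do not coincide on any
interval $[0,T]$.
\end{theorem}

\begin{proof}
A sequence of unit vectors with disjoint supports spans a copy of $\ell^p$ in $V_j$,
which is the range of a contractive projection $P_j$. The projection
$P=\bigotimes_jP_j$ is contractive on $X$. For $\bv\in\M\cap PX$ it maps $\bZ(\bv)$
onto the tangent space of the format in $PX$. Hence the two metric projections agree
on $PX$, and a solution in $PX$ is also a solution in $X$ for the right-hand side
$\bF(t,P\bv)$. We may thus assume $V_j=\ell^p$.

Let $e$ be the first unit vector of $V_1$. By Lemma~\ref{lem:divisible}, there is a
divisible $\bv_0$ such that the first coordinate vanishes on $U$. Put
$$
Q\bv=\langle\bv,\phi(e\otimes g)\rangle,\qquad
\bF_k(\bv)=e\otimes\big(M_k\beta_k+\Gamma(Q\bv)\chi_k\big)g .
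$$
These maps satisfy \eqref{sizes}. As in \eqref{projection}, now using the
disjointness of $e$ and $U$, we get
$\Pi_{\bv_0}\bF_k(\bv)=\Phi_k(Q\bv)\,e\otimes g$. Since $Q\bv_0=0$, the constant
curve $\bv_0$ solves \eqref{DF} for $\bF=\sum_k\psi_k\bF_k$.

Define $\bF^{(n)}$ by replacing $\bF_{n+1}$ with the constant $3\eps_n\,e\otimes g$,
and all later $\bF_k$ with zero. Condition \eqref{sizes} still holds. By
Proposition~\ref{prop:mnc} and Lemma~\ref{lem:compact}, the modified problems have
solutions $\bv_n=\Psi(z_n)$ on a common interval $[0,T]$. Choose
$k_1\ge\max(k_0,1/T)$ such that the right side of \eqref{frozen} is at most
$\eps_{k-1}\psi_k$ for $k\ge k_1$.

Let $n\ge k_1$ and $w=Q\bv_n$. Then $w=0$ up to time $\frac1{n+2}$, and
\eqref{frozen} on $I_{n+1}$ gives $w(\frac1{n+1})\ge2\eps_n$. For $k_1\le k\le n$,
\eqref{Phi} and \eqref{frozen} show that $\dot w\ge2\eps_{k-1}\psi_k$ on $I_k$ as
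long as $w\ge\eps_k$. By downward induction, $w(1/k)\ge2\eps_{k-1}$ for all these
$k$.

Since $\bF^{(n)}=\bF$ for $t\ge\frac1{n+1}$, the $z_n$ satisfy \eqref{mildz} for
$\bF$, with $\mathsf S=I$, up to errors $O(1/n)$. By Lemma~\ref{lem:compact}, a
subsequence of the $\bv_n$ converges to a solution $\bv$. It satisfies
$Q\bv(1/k)\ge2\eps_{k-1}>0$ for all $k\ge k_1$.
\end{proof}

\begin{example}
For $p>2$, uniqueness already fails for $2\times2$ matrices of rank one with the
entrywise $\ell^p$ norm. Take $\bu(t)=\operatorname{diag}(1,t)$, $\bF=\dot\bu$ and
$\bv_0=\bu(0)$. Let $s\ge0$ solve $\dot s=s^{q-1}(1+s^q)^{-1/p}$ with $s(0)=0$, and
put $\bv=(1+s^q)^{-1/q}(1,s)\otimes(1,s)$. Differentiation gives
$$
\bF-\dot\bv=(1+s^q)^{-2}\,(-s^{q-1},1)\otimes(-s^{q-1},1).
$$
So $\phi(\bF-\dot\bv)$ is a multiple of $(-s,1)\otimes(-s,1)$, which annihilates
$\bZ(\bv)$, and $\bv$ solves \eqref{DF}. Since $q<2$, the function $s$ can leave
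zero at any time.
\end{example}

The numbering of the factors is arbitrary. Lemmas~\ref{lem:cont}
and~\ref{lem:divisible} and Theorems~\ref{thm:existence}, \ref{thm:nonexistence}
and~\ref{thm:nonuniqueness} therefore give the following result.

\begin{corollary}\label{cor:classification}
Let $1<p<\infty$ and $X=L^p(\mu_1\otimes\dots\otimes\mu_d)$, where the $\mu_j$ are
$\sigma$-finite and the $L^p(\mu_j)$ are infinite-dimensional. Let $\M$ be any
format.
\begin{enumerate}
\item[(a)] Equation \eqref{DF}, for all $\bv_0\in\M$ and all locally Lipschitz
$\bF$, has a solution if and only if $p=2$ or all $\mu_j$ are purely atomic.
\item[(b)] Equation \eqref{DF}, for all $\bv_0\in\M$ and all locally Lipschitz
$\bF$, has at most one solution on each interval if and only if $p=2$.
\end{enumerate}
Both equivalences remain true if only right-hand sides of the form \eqref{linear}
are admitted.
\end{corollary}

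\section{On the quasi-optimality of the principle}\label{sec:quasi}

We return to a general space $X$ satisfying (A). In Hilbert spaces the principle is
justified by estimates that bound its error, for short times, by the distance from
the exact solution to the format \cite{Lubich,KL,LRSV}. We ask for such an estimate
only in the simplest case, the approximation of a given curve.

\begin{definition}
The principle is \emph{quasi-optimal at $\bv_0\in\M$} if for each $\nu>0$ there are
$T,C>0$ with the following property. For every smooth curve $\bu$ with
$\bu(0)=\bv_0$ and $\|\dot\bu\|\le\nu$, equation \eqref{DF} with $\bF=\dot\bu$ has a
solution on $[0,T]$ such that
\begin{equation}\label{quasi}
\|\bv(t)-\bu(t)\|\le C\max_{s\le t}\dist(\bu(s),\M),\qquad 0\le t\le T .
\end{equation}
\end{definition}

A nonlinear projection turns small oscillations into a drift.

\begin{lemma}\label{lem:drift}
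Assume that $X$ is uniformly convex and that $\Pi_{\bv_0}$ is not linear. Then there
are $\nu,c>0$ such that the following holds for all small $T$ and all $n\ge1$. There
is a smooth curve $\bu_n$ with $\bu_n(0)=\bv_0$, $\|\dot\bu_n\|\le\nu$ and
$\|\bu_n(t)-\bv_0\|\le\nu T/n$, for which every solution of \eqref{DF} on $[0,T]$
with $\bF=\dot\bu_n$ satisfies $\|\bv(T)-\bu_n(T)\|\ge cT$. In particular, the
principle is not quasi-optimal at $\bv_0$.
\end{lemma}

\begin{proof}
The map $\Pi_{\bv_0}$ is homogeneous but not additive. So there are
$\bff_1,\bff_2,\bff_3$ with sum zero and $\bw:=\sum_i\Pi_{\bv_0}\bff_i\ne0$. Choose
smooth $1$-periodic functions $\rho_i\ge0$ with disjoint supports and mean one. Put
$$
\bu_n(t)=\bv_0+\sum_{i=1}^3\bff_i\int_0^t\rho_i(ns/T)\,ds,\qquad
\nu=\max_i\|\rho_i\|_\infty\|\bff_i\|.
$$
This curve returns to $\bv_0$ at each multiple of $T/n$, which gives the stated
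bounds. A solution has speed at most $2\nu$. By Lemmas~\ref{lem:chart}(c)
and~\ref{lem:cont}, for small $T$ it therefore satisfies
$\|\Pi_{\bv(t)}\bff_i-\Pi_{\bv_0}\bff_i\|\le\|\bw\|/6$ on $[0,T]$. Integrating
\eqref{DF}, we get $\|\bv(T)-\bv_0-T\bw\|\le T\|\bw\|/2$. Take $c=\|\bw\|/2$.
\end{proof}

In $L^p((0,1)^d)$ with $p\ne2$ the lemma applies at every point of every format.
Indeed, a linear $\Pi_{\bv_0}$ would be $2$-Lipschitz, whereas
Lemma~\ref{lem:amplifier} and the proof of \eqref{projection} give difference
quotients of size at least $\theta^{-1/p}/2$ for every $\theta\in(0,1)$.

For general norms we use a theorem of Rudin and Smith \cite{RS}: if $r\ge1$, $V$ is
a strictly convex real Banach space with $\dim V\ge r+2$, and the metric projection
onto every $r$-dimensional subspace is linear, then the norm of $V$ comes from an
inner product. Recall that $\|\cdot\|$ is a \emph{reasonable crossnorm} if
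$\|v_1\otimes\dots\otimes v_d\|=\prod_j\|v_j\|$ and $\|\cdot\|_\vee\le\|\cdot\|$.

\begin{theorem}\label{thm:hilbert}
Assume that $X$ satisfies (A) and that its norm is a uniformly convex reasonable
crossnorm. Let $\M$ be the set of tensors of rank $r$, where either $d=2$ or $r=1$,
and let $\dim V_j\ge r+2$ for all $j$. If the principle is quasi-optimal at every
point of $\M$, then every $V_j$ is isometrically a Hilbert space. For $d=2$, the map
$\Pi_{\bv}$ then agrees on algebraic tensors with the Hilbert--Schmidt tangent
projection of \cite{KL}.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:drift}, all $\Pi_{\bv}$ are linear. Each $V_j$ embeds
isometrically in $X$, so it is strictly convex. For $j=1,2$, let $Y_j\subset V_j$ be
any $r$-dimensional subspace, with metric projection $P_j$. For $j\ge3$, choose unit
vectors $e_j$ with norming functionals $\varphi_j$, and let
$\mathbf e=\bigotimes_{j\ge3}e_j$; this factor is absent if $d=2$. Choose
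$\bv\in\M\cap(Y_1\otimes Y_2\otimes\mathbf e)$.

Given $a_1\in V_1$ and $a_2\in V_2$, put
$$
\bff=a_1\otimes a_2\otimes\mathbf e,\qquad
R=(a_1-P_1a_1)\otimes(a_2-P_2a_2)\otimes\mathbf e .
$$
Since $d=2$ or $r=1$, we have
$\bff-R\in(Y_1\otimes V_2+V_1\otimes Y_2)\otimes\mathbf e\subset\bZ(\bv)$. For
$j=1,2$, the Hahn--Banach theorem gives $\varphi_j$ of norm at most one that
vanishes on $Y_j$ and satisfies $\varphi_j(a_j)=\|a_j-P_ja_j\|$. The functional
$\bigotimes_j\varphi_j$ has norm at most one, vanishes on $\bZ(\bv)$ by
\eqref{tangent}, and takes the value $\|R\|$ at $\bff$. Hence
$\bff-\Pi_{\bv}\bff=R$.

Fixing $a_2\notin Y_2$, we conclude that $P_1$ is linear. By the theorem of Rudin
and Smith, $V_1$ is a Hilbert space, and by symmetry so are the other factors. For
$d=2$, linearity now gives $\Pi_{\bv}=I-(I-P_1)\otimes(I-P_2)$ with orthogonal
projections $P_j$, which is the projection of \cite{KL}.
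\end{proof}

These failures come from the minimisation of the residual and not from the format.
They disappear locally if the residual is tested against fixed linear functionals,
as in methods based on oblique tangent projections \cite{Dektor}. Let $J$ be the
operator of Lemma~\ref{lem:chart}(b).

\begin{proposition}
Assume (A) only. Let $\bF$ be locally Lipschitz, and let $\dot\bu=\bF(t,\bu)$ with
$\bu(0)=\bv_0\in\M$. There are $T,C>0$ such that
$$
J\big(\dot\bv(t)-\bF(t,\bv(t))\big)=0,\qquad \bv(t)\in\M,\qquad \bv(0)=\bv_0
$$
has a unique $C^1$ solution on $[0,T]$, and this solution satisfies \eqref{quasi}.
The constants depend on $\bF$ only through its bound and its Lipschitz constant on a
fixed ball about $\bv_0$.
\end{proposition}

\begin{proof}
The derivative of $h\mapsto J\Psi(z_0+h)$ at $0\in H$ is the identity. By the inverse
function theorem and Lemma~\ref{lem:chart}(c), $J$ maps a neighbourhood of $\bv_0$
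in $\M$ bijectively onto an open subset of $H$, with a smooth and Lipschitz inverse.
The Picard--Lindel\"of theorem thus applies to $J\bv$.

For small $T$, this neighbourhood contains $\bv(t)$ and every $\bw\in\M$ with
$\|\bw-\bu(t)\|\le\|\bv_0-\bu(t)\|$. For such $\bw$ we have
$\|\bv(t)-\bw\|\le C\|J(\bv(t)-\bw)\|$. Taking the infimum over $\bw$ gives
$$
\|\bv(t)-\bu(t)\|\le C\|J(\bv(t)-\bu(t))\|+C\dist(\bu(t),\M).
$$
The two differential equations give
$\|J(\bv(t)-\bu(t))\|\le C\int_0^t\|\bv-\bu\|$, and Gronwall's lemma yields
\eqref{quasi}.
\end{proof}

\end{document}
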